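# The Growth Rate of the Curse of Dimensionality in Block Row Kronecker-Structured Linear Systems With a Worst-Case Low-Rank Solution

Claude

*Autonomous unpublished manuscript*

A generic tensor train of order $N$, mode size $I$ and rank $R\le I$ can be retrieved from $NIR^2$ measurements arranged in $N$ Kronecker-structured block rows. We determine what this costs when every fixed low-rank tensor must be retrieved with probability 1 from noiseless measurements. Let $D=R$ for tensor rank at most $R$, and $D=R^2$ for tensor train ranks at most $R$. Suppose that $R\to\infty$, $N/\log(DI)\to\infty$ and $\log(NI)=D^{o(1)}$, and that $D^{\alpha+o(1)}$ block rows are allowed, with $0<\alpha<1$. We prove that the smallest number of measurements is $e^{(\rho+o(1))N}$ and give $\rho>0$ explicitly. The lower bound holds for all retrieval methods. It is attained by generating matrices whose dimensions follow a power law, and $\rho$ stays bounded as $I$ grows. For tensor trains, linear algebra suffices to attain it. Finally, for tensor train ranks at most a fixed $R$ and $N$ block rows, the optimal number of measurements is asymptotic to $NI^{R^2}$ as first $N$ and then $I$ tends to infinity.

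**Keywords: tensor train, canonical polyadic decomposition, compressed sensing, Kronecker, lower bound, curse of dimensionality**

## 1. INTRODUCTION

A tensor of high order can only be measured in practice if the measurement matrix is structured. A block row Kronecker-structured (BRKS) matrix is a stack of $M$ Kronecker products, each of which compresses the tensor mode by mode. The number $M$ quantifies how much structure is imposed. If it is as large as the number of parameters of a low-rank tensor, each block row can be a single row, and the curse of dimensionality (CoD) disappears. The appeal of the format lies in using far fewer block rows.

In Hendrikx and De Lathauwer [1], a canonical polyadic decomposition (CPD) or a tensor train (TT) of order $N$ is computed from $N$ block rows. For mode size $I$ and TT-rank $(1,R,\ldots,R,1)$, the conditions in [1, Theorem 6] allow the $m$th block row to keep mode $m$, reduce the two outer modes to dimension $R$, and reduce all other modes to dimension 1. This gives at most $NIR^2$ measurements.

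That theorem is stated for an arbitrary tensor and generic generating matrices. Its proof, however, needs the compressed cores to have full rank. This is true for generic cores, but not for all cores. For instance, the alternating $3\times3\times3$ tensor has TT-rank $(1,3,3,1)$, while every combination of its mode-2 slices is skew-symmetric and hence singular. One may ask whether other dimensions, other generating matrices or a better algorithm would give a comparable count for all tensors.

In this paper, we show that they would not, and we find the optimal growth rate. Let $D=R$ for the CPD and $D=R^2$ for the TT, and let $M=D^{\alpha+o(1)}$ with $0<\alpha<1$. For large rank and order, in the regime of Equation (4) below, retrieving each tensor with probability 1 from noiseless data takes exactly $\exp((\rho_I(\alpha)+o(1))N)$ measurements, where

$$\rho_I(\alpha)=\sum_{p=2}^{I}\left(p^{1-\alpha}-(p-1)^{1-\alpha}\right)\log\frac{p}{p-1}.\tag{1}$$

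The CoD thus persists for every $\alpha<1$. On the other hand, the base of the exponential is at most $e^{1/\alpha-1}$, whatever the mode size. For $\alpha=1/2$ it equals $2^{\sqrt2-1}\approx1.33$ if $I=2$, and it never exceeds $e$. To reach this rate, we draw the *dimensions* of the generating matrices from a power law. We also treat larger $M$. In particular, for $M=N$ and fixed $R$, the count $IR^2$ per block row in [1] becomes $I^{R^2}$ in the worst case, in the limit of large $N$ and then large $I$.

The closest earlier work besides [1] is Haselby et al. [2], where error bounds are proven for Tucker approximation from $N+1$ block rows, with a number of measurements that is exponential in $N$. In Qin et al. [3], a TT is recovered from measurements with a restricted isometry property, and in Sofi and De Lathauwer [4] from fibers along one mode. Systems in which each block row is a single row are known as Khatri–Rao sketches. For these, embedding bounds are given in Beretta and Musco [5], and exponential lower bounds for approximation problems, under a conditioning assumption, in Meyer et al. [6]. Our lower bounds have a different cause, since they hold in exact arithmetic and vanish when enough block rows are allowed. To our knowledge, the dependence of the worst-case cost on the number of block rows has not been determined in the literature for the CPD or the TT.

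Several of our tools are known. Lemma 3 is a form of the generic initial ideal construction, or colored algebraic shifting [7]. Lemma 4 is a classical type of inequality for monotone functions [8, 9]. Using one extra measurement to choose among finitely many solutions is standard in algebraic compressed sensing [10]. The reconstruction formula in Section 4 is that of cross and streaming TT approximation [11, 12]. We include the short proofs of these facts.

Notation is fixed in the remainder of this section. Section 2 contains the lower bound and Section 3 the matching construction. In Section 4, we attain the same rate for the TT with an algebraic algorithm. Section 5 deals with systems that have many block rows.

### 1.1. Notations and Definitions

Tensors are real, of order $N$ and of dimensions $I\times\cdots\times I$ with $I\ge2$. We identify a tensor with its vectorization. The rank is the smallest number of terms in a CPD. The TT-rank $R_n$ is the rank of the unfolding that has modes $1,\ldots,n$ in its rows. For $R\ge2$, the set $\Sigma$ and the number $D$ refer to one of two cases:

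- **CPD:** $\Sigma$ consists of the tensors of rank at most $R$, and $D=R$.
- **TT:** $\Sigma$ consists of the tensors with all TT-ranks at most $R$, and $D=R^2$.

We write $[I]=\{1,\ldots,I\}$. A *shape* is a vector $\mathbf p\in[I]^N$, and $[\mathbf p]=[p_1]\times\cdots\times[p_N]$. A set $\Lambda\subset[I]^N$ is a *lower set* if $\mathbf i\in\Lambda$ implies $[\mathbf i]\subset\Lambda$. For a subspace $E$ of tensors, $\mathrm r_{\mathbf p}(E)$ is the largest rank on $E$ of a Kronecker product with factors of size $p_n\times I$. It is monotone in $E$. It is attained with probability 1 by *generic* factors, by which we mean factors with independent entries that have a density.

A BRKS linear system $\mathbf A\mathcal X=\mathbf b$ consists of block rows

$$\left(\mathbf A^{(m,1)}\otimes\cdots\otimes\mathbf A^{(m,N)}\right)\mathcal X=\mathbf b^{(m)},\qquad\mathbf A^{(m,n)}\in\mathbb R^{P_{mn}\times I}.$$

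A *design* is a list of shapes $\mathbf p_m=(P_{m1},\ldots,P_{mN})$ together with an arbitrary joint distribution of the generating matrices $\mathbf A^{(m,n)}$. Its *size* is the number of measurements $S=\sum_mS_m$, with $S_m=\prod_nP_{mn}$.

A design *retrieves* a set of tensors if there is a Borel map $\Delta$ such that, for each $\mathcal X$ in the set, $\Delta$ returns $\mathcal X$ from the generating matrices and $\mathbf b$ with probability 1. Only the tensor is asked for, as its factors need not be unique. We denote by $S^*$ the smallest size of a design with at most $M$ block rows that retrieves $\Sigma$.

Logarithms are natural unless a base is shown. For an exponent $0<\alpha<1$, let

$$q_p=p^{1-\alpha}-(p-1)^{1-\alpha},\qquad q(\mathbf i)=\prod_nq_{i_n}.\tag{2}$$

Then $1=q_1\ge q_2\ge\cdots$, so $q_p\le(q_1+\cdots+q_p)/p=p^{-\alpha}$. By Chebyshev's integral inequality, the $p$th term in Equation (1) is at most $(1-\alpha)\int_{p-1}^px^{-1-\alpha}dx$. With $\rho_1=0$, this gives

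$$0\le\rho_I(\alpha)-\rho_K(\alpha)\le\frac{1-\alpha}{\alpha}K^{-\alpha}\quad\text{for }1\le K\le I.\tag{3}$$

In particular, $\rho_I(\alpha)\le1/\alpha-1$, and $\rho_I$ is continuous at each $\alpha$, uniformly in $I$.

In Sections 2–4, limits are taken along any sequence of parameters with

$$R\to\infty,\qquad\frac{\log M}{\log D}\to\alpha\in(0,1),\qquad\frac N{\log(DI)}\to\infty,\qquad\log(NI)=D^{o(1)}.\tag{4}$$

An example is $M=N=\lceil D^\alpha\rceil$, with $I$ bounded by any fixed power of $R$.

## 2. A LOWER BOUND ON THE SIZE OF A BRKS LINEAR SYSTEM

### 2.1. Counting the Useful Measurements

A large block row can carry little information about a tensor that varies in only a few modes. We first turn this observation into a necessary condition.

**Lemma 1.** *Let $E$ be a subspace and $\Phi:\mathbb R^d\to\mathcal X_0+E$ an injective polynomial map. If a design retrieves a set that contains $\Phi(\mathbf x)$ for almost every $\mathbf x$, then $d\le\sum_m\mathrm r_{\mathbf p_m}(E)$.*

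*Proof:* Suppose that the sum is smaller than $d$, and fix the generating matrices. The Jacobian of $f=\mathbf A\Phi$ then has rank less than $d$ everywhere. Its rank is constant on an open set of full measure. Around each point of that set, the constant rank theorem gives coordinates in which $f$ does not depend on the last variable.

The set of $\mathbf x$ for which $\Delta$ returns $\Phi(\mathbf x)$ is Borel, and $f$ is injective on it. In the above coordinates, it meets each line parallel to the last axis at most once, so it is a null set. This holds for all generating matrices. By Fubini's theorem, almost every $\Phi(\mathbf x)$ is retrieved with probability 0, a contradiction. ∎

Let $E(\mathbf s)$ be the space of tensors supported on $[\mathbf s]$. If $E(\mathbf s)\subset\Sigma$, Lemma 1 shows that a design retrieving $\Sigma$ satisfies

$$\prod_ns_n\le\sum_m\prod_n\min(P_{mn},s_n).\tag{5}$$

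The inclusion holds whenever $\prod_ns_n\le D$. For the CPD, such a tensor has at most $R$ nonzero entries. For the TT, each unfolding has at most $R$ nonzero rows or at most $R$ nonzero columns.

In [1], the TT-rank is known exactly. This knowledge does not remove the obstruction.

**Lemma 2.** *Let $k=\lceil\log_IR\rceil<N/2$. Suppose that $s_n=1$ in the first and last $k$ modes, and that all tensors in $E(\mathbf s)$ have TT-ranks at most $R/2$. Then Equation (5) holds for every design that retrieves the tensors with TT-ranks exactly $\bar R_n=\min(R,I^n,I^{N-n})$.*

*Proof:* Call an $a\times I\times b$ core *full* if its $aI\times b$ unfolding has rank $b$ and its $a\times Ib$ unfolding has rank $a$. Full cores exist if $a\le Ib$ and $b\le Ia$. The dimensions of the cores of a TT equal its TT-ranks if and only if all cores are full [13].

View $\mathcal Y\in E(\mathbf s)$ as a tensor in the modes $k+1,\ldots,N-k$. Almost all $\mathcal Y$ have the same TT-rank $(\ell_k,\ldots,\ell_{N-k})$, with $\ell_k=\ell_{N-k}=1$. In these modes, fix full cores of size $(R-\ell_{n-1})\times I\times(R-\ell_n)$. They exist because $R/2\le R-\ell_n\le R$. In the other modes, fix full cores of size $\bar R_{n-1}\times I\times\bar R_n$.

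In each inner mode, combine a full core of $\mathcal Y$ and the fixed core into a core with block diagonal slices. This core is full and of size $R\times I\times R$. The resulting tensor has TT-ranks $\bar R_n$ and equals $\mathcal X_0+\mathcal U\otimes\mathcal Y\otimes\mathcal V$, where $\mathcal X_0$ and the nonzero tensors $\mathcal U,\mathcal V$ do not depend on $\mathcal Y$. Applying Lemma 1 to this affine family gives Equation (5). ∎

*Remark:* The effect is visible at moderate sizes. Take $N=M=64$, $I=32$ and TT-rank exactly $(1,32,\ldots,32,1)$. Apply Lemma 2 with three sides equal to 16 and the others equal to 1. Let $\mu_m$ be the mean of $\min(P_{mn},16)$ over the 62 inner modes. Averaging over the positions of the three sides and using Maclaurin's inequality gives $16^3\le\sum_m\mu_m^3$. Hence $\mu_m\ge4$ for some $m$. Since $\log_2p\ge4(p-1)/15$ for $1\le p\le16$, this block row has more than $2^{49}$ rows. The count in [1] is at most $2^{21}$.

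### 2.2. Necessary Size for Retrieval

Boxes with equal sides do not give the sharp rate, because different side lengths can be served by different block rows. We therefore mix the side lengths within one box.

**Theorem 1.** *In the regime of Equation (4), every design with at most $M$ block rows that retrieves $\Sigma$ satisfies*

$$\log S\ge(\rho_I(\alpha)-o(1))N.$$

*For the TT, this already holds if the design retrieves the tensors with TT-ranks exactly $\bar R_n$.*

*Proof:* By Equation (3), it suffices to prove the bound with $\rho_K$ in place of $\rho_I$, for each fixed $K\ge2$ and all $I\ge K$. Put $\beta=1-\alpha$ and

$$c_s=\log\frac{s^2}{s^2-1}\quad\text{for }2\le s<K,\qquad c_K=\log\frac K{K-1}.$$

Since $\sum_{s\ge p}c_s=\log\frac p{p-1}$ for $2\le p\le K$, we have

$$\log\min(p,K)=\sum_{s=2}^Kc_s\left(\min(p,s)-1\right),\qquad\rho_K(\alpha)=\sum_{s=2}^Kc_s(s^\beta-1).\tag{6}$$

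Define $\tau$ by $\tau\sum_sc_ss^\beta\log s=\log(D/4)$, and let $j_s=\lfloor\tau c_ss^\beta\rfloor$. Consider boxes with $j_s$ sides of length $s$ for $s=2,\ldots,K$, and all other sides of length 1. Their volume $V=\prod_ss^{j_s}$ satisfies $V\le D/4$ and $\log V=\log D-O(1)$. They have $j=\sum_sj_s\le\log_2D$ sides longer than 1.

We place these sides in distinct modes among the $N'=N-2\lceil\log_IR\rceil=N-o(N)$ inner modes. Equation (5) holds for every placement, in the exact-rank case by Lemma 2. Let $\mu_{ms}$ be the mean of $\min(P_{mn},s)$ over the inner modes. We sum Equation (5) over all injective maps from the $j$ sides to the inner modes, and extend the sum on the right to all maps. This gives

$$(1-j/N')^j\,V\le\sum_m\prod_s\mu_{ms}^{j_s}.$$

Here $j\log(1-j/N')=o(\log D)$, and the sum has at most $D^{\alpha+o(1)}$ terms. Hence, for some $m$,

$$\sum_sj_s\log\frac{\mu_{ms}}{s^\beta}\ge-o(\log D).$$

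Since $1\le\mu_{ms}\le K$, replacing $j_s$ by $\tau c_ss^\beta$ changes the left-hand side by $O(1)$. We divide by $\tau$, which is of order $\log D$, and use $\log x\le x-1$ to obtain

$$\sum_sc_s(\mu_{ms}-s^\beta)\ge-o(1).$$

By Equation (6), $\log S_m\ge N'\sum_sc_s(\mu_{ms}-1)\ge N'(\rho_K(\alpha)-o(1))$. ∎

## 3. RETRIEVING A TENSOR WITH POWER-LAW DIMENSIONS

In this section, the weights in Equation (2) are formed with an exponent $\gamma\in(0,1)$ in place of $\alpha$. At the end, $\gamma$ is taken slightly smaller than $\alpha$.

### 3.1. The Rank of a Block Row

The first lemma replaces an arbitrary subspace by a set of indices. The second shows that, for the weights $q$, no lower set is worse than a box. Neither loses a factor that depends on $N$.

**Lemma 3.** *For every subspace $F$ there is a lower set $\Lambda(F)\subset[I]^N$ with $\dim F$ elements such that $\mathrm r_{\mathbf p}(F)\ge|\Lambda(F)\cap[\mathbf p]|$ for all shapes $\mathbf p$.*

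*Proof:* Let $\mathbf g_{n,v}$, for $n\in[N]$ and $v=1,2,\ldots$, be vectors of $I$ indeterminates each. We work over the field of rational functions in their entries. For $\mathbf i\in\{1,2,\ldots\}^N$, let $\mathbf f_{\mathbf i}$ be the vector of inner products of $\mathbf g_{1,i_1}\otimes\cdots\otimes\mathbf g_{N,i_N}$ with a fixed basis of $F$. These vectors span a space of dimension $\dim F$.

Let $\Lambda$ consist of the $\mathbf i$ for which $\mathbf f_{\mathbf i}$ is not in the span of its lexicographic predecessors. The lexicographic order is a well-order, so $\Lambda$ indexes a basis. If $i_n>I$, then $\mathbf g_{n,i_n}$ is a combination of $\mathbf g_{n,1},\ldots,\mathbf g_{n,I}$. Hence $\Lambda\subset[I]^N$.

If $\mathbf i\notin\Lambda$, write $\mathbf f_{\mathbf i}$ as a combination of predecessors. For a fixed $n$, apply the field embedding $\mathbf g_{n,v}\mapsto\mathbf g_{n,v+1}$. This expresses $\mathbf f_{\mathbf i+\mathbf e_n}$ in terms of its predecessors, so $\mathbf i+\mathbf e_n\notin\Lambda$. Thus $\Lambda$ is a lower set.

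Finally, take $\mathbf g_{n,1},\ldots,\mathbf g_{n,p_n}$ as the rows of the $n$th factor. On $F$, the Kronecker product has the rows $\mathbf f_{\mathbf i}$ with $\mathbf i\in[\mathbf p]$. It therefore has a nonzero minor of order $|\Lambda\cap[\mathbf p]|$, which stays nonzero for suitable real values. ∎

**Lemma 4.** *Every lower set satisfies $\sum_{\mathbf i\in\Lambda}q(\mathbf i)\ge|\Lambda|^{1-\gamma}$.*

*Proof:* We use induction on $N$, the case $N=0$ being trivial. Put $\beta=1-\gamma$. The slices $i_1=v$ of $\Lambda$ are lower sets of sizes $h_1\ge h_2\ge\cdots$. By induction, the sum is at least $\sum_vq_vh_v^\beta$. Since $h_1+\cdots+h_{v-1}\ge(v-1)h_v$, concavity gives

$$(h_1+\cdots+h_v)^\beta-(h_1+\cdots+h_{v-1})^\beta\le(vh_v)^\beta-((v-1)h_v)^\beta=q_vh_v^\beta.$$

Summing over $v$ completes the proof. ∎

Ranks of separate block rows need not add up. Repeating the shapes compensates for this.

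**Lemma 5.** *Let $\dim E<2^L$, and suppose that $\sum_{t=1}^T\mathrm r_{\mathbf p_t}(F)\ge\dim F$ for every subspace $F\subset E$. A BRKS matrix that uses each of these shapes $L$ times, with independent generic generating matrices, is injective on $E$ with probability 1.*

*Proof:* Start from a subspace $F_0\subset E$ and apply one block row of each shape. Let $F_t$ be the common kernel in $F_0$ of the first $t$ block rows. Block row $t$ is independent of $F_{t-1}$, so with probability 1,

$$\dim F_0-\dim F_T=\sum_t\mathrm r_{\mathbf p_t}(F_{t-1})\ge\sum_t\mathrm r_{\mathbf p_t}(F_T)\ge\dim F_T.$$

Each round thus at least halves the dimension, and $L$ rounds reduce it to zero. ∎

### 3.2. Choosing the Dimensions

Split the modes into $J$ consecutive nonempty *windows* $W_1,\ldots,W_J$ of at most $\lceil N/J\rceil$ modes. Given shapes $\mathbf z_1,\ldots,\mathbf z_T$, let $\mathbf p(t,j,u)$ be the shape that equals $\mathbf z_t$ before $W_j$, equals $I$ on $W_j$, and equals $\mathbf z_u$ after $W_j$.

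**Lemma 6.** *Let $H\ge1$, $0<\varepsilon\le1$ and $T=\lceil48H^\gamma J\log I\rceil$. If $JT^2\exp(-(J-1)\varepsilon^2\gamma^2/8)\le1/2$, then there are shapes $\mathbf z_1,\ldots,\mathbf z_T$ such that*

1) *$\sum_t|\Lambda\cap[\mathbf z_t]|\ge|\Lambda|$ for every lower set with $|\Lambda|\le H$;*

2) *every shape $\mathbf p=\mathbf p(t,j,u)$ satisfies $\sum_n\log p_n\le\lceil N/J\rceil\left(J(\rho_I(\gamma)+\varepsilon)+\log I\right)$.*

*Proof:* Draw independent $\xi_{tj}\in[I]$ with $\Pr(\xi_{tj}\ge p)=q_p$ for $p\in[I]$. Let $\mathbf z_t$ equal $\xi_{tj}$ throughout $W_j$.

Condition 1): For $\mathbf v\in[I]^J$, the number of $t$ with $\xi_{tj}\ge v_j$ for all $j$ is binomial with mean $Tq(\mathbf v)$. If $q(\mathbf v)\ge H^{-\gamma}/2$, the Chernoff bound shows that it is below half its mean with probability at most $e^{-Tq(\mathbf v)/8}\le I^{-3J}$. With probability at least $3/4$, this happens for no such $\mathbf v$.

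Assume this event. For $\mathbf i\in[I]^N$, let $v_j=\max_{n\in W_j}i_n$, so that $q(\mathbf v)\ge q(\mathbf i)$. Every $\mathbf i$ with $q(\mathbf i)\ge H^{-\gamma}/2$ then lies in at least $Tq(\mathbf i)/2$ of the boxes $[\mathbf z_t]$. By Lemma 4,

$$\sum_t|\Lambda\cap[\mathbf z_t]|\ge\frac T2\left(|\Lambda|^{1-\gamma}-\frac{|\Lambda|}{2H^\gamma}\right)\ge\frac{T|\Lambda|}{4H^\gamma}\ge|\Lambda|.$$

Condition 2): The variable $Y=\log\xi_{tj}$ has mean $\rho=\rho_I(\gamma)$ and satisfies $\Pr(Y\ge x)\le e^{-\gamma x}$. Hence $\mathbb EY^k\le k!/\gamma^k$, and

$$\mathbb Ee^{\lambda Y}\le\exp(\lambda\rho+2\lambda^2/\gamma^2)\quad\text{for }0\le\lambda\le\gamma/2.$$

Take $\lambda=\varepsilon\gamma^2/4$. By Markov's inequality, a sum of $J-1$ independent copies of $Y$ exceeds $(J-1)(\rho+\varepsilon)$ with probability at most $\exp(-(J-1)\varepsilon^2\gamma^2/8)$. The windows of $\mathbf p(t,j,u)$ other than $W_j$ give such a sum. A union bound over the $JT^2$ triples shows that condition 2) holds with probability at least $1/2$.

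Both conditions therefore hold for some outcome. ∎

These shapes are fixed once and serve all tensors. In the regime of Equation (4), we take

$$J=\left\lfloor\min\left(\log^2(DI),\sqrt{N\log(DI)}\right)\right\rfloor.\tag{7}$$

Then $J/\log(DI)\to\infty$, $J=o(N)$ and $J=D^{o(1)}$. For fixed $\gamma$ and $\varepsilon$, and $H\le D^{1+o(1)}$, the hypothesis of Lemma 6 eventually holds. Moreover, $T=H^\gamma D^{o(1)}$, and a block row of shape $\mathbf p(t,j,u)$ has at most $\exp((\rho_I(\gamma)+\varepsilon+o(1))N)$ rows.

### 3.3. Sufficient Size for Retrieval

The dimension of $\Sigma$ can be of order $DNI$, whereas the rate depends on $D$ only. The uncompressed window absorbs the factor $NI$, by means of the following decomposition. A *layer in mode $n$* is a set obtained from a lower set contained in $\{i_n=1\}$ by changing $i_n$ to a constant value.

**Lemma 7.** *Let $L=\lceil\log_2(2DNI)\rceil$, and let $\Lambda$ be a lower set with*

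$$|\Lambda\cap[\mathbf p]|\le2D\sum_n(p_n-1)\quad\text{for all }\mathbf p\ne(1,\ldots,1).$$

*Then $\Lambda$ is a disjoint union of layers with at most $2DL$ elements each.*

*Proof:* We have $|\Lambda|<2^L$. As $\Lambda$ is a lower set, each of its points has at most $L$ coordinates larger than 1.

For $\mathbf p\ne(1,\ldots,1)$, the points of $\Lambda\cap[\mathbf p]$ with $i_n=p_n$ form a layer, say of size $h_n$. At least $(p_n-1)h_n$ points of $\Lambda\cap[\mathbf p]$ have $i_n>1$. Hence

$$\sum_n(p_n-1)h_n\le L|\Lambda\cap[\mathbf p]|\le2DL\sum_n(p_n-1).$$

Some $n$ with $p_n>1$ therefore has $h_n\le2DL$. Start from $\mathbf p=(I,\ldots,I)$, remove such a layer, decrease $p_n$ by one, and repeat. At most the point $(1,\ldots,1)$ remains, and it is a layer as well. ∎

**Theorem 2.** *In the regime of Equation (4), for both the CPD and the TT,*

$$\log S^*=(\rho_I(\alpha)+o(1))N.$$

*This rate is attained with independent generic generating matrices.*

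*Proof:* The lower bound is Theorem 1. Fix $0<\gamma<\alpha$ and $0<\varepsilon\le1$. Apply Lemma 6 with $J$ from Equation (7), $L$ from Lemma 7 and $H=2DL$. Let $\mathbf A$ have $L$ generic block rows of shape $\mathbf p(t,j,t)$ for each $t$ and $j$. The design consists of $\mathbf A$ and one further generic block row of shape $(1,\ldots,1)$.

This design has $LJT+1=D^{\gamma+o(1)}$ block rows, which is eventually at most $M$. Its size is at most $\exp((\rho_I(\gamma)+\varepsilon+o(1))N)$. Since $\alpha-\gamma$ and $\varepsilon$ can be arbitrarily small, it remains to prove that it retrieves $\Sigma$.

*Tangent spaces.* The set $\Sigma$ is semialgebraic, so it is a finite disjoint union of semialgebraic smooth submanifolds [14, Proposition 2.9.10]. Fix such a partition and a tensor $\mathcal X\in\Sigma$. Let $E$ be the tangent space at $\mathcal X$ of the submanifold containing it.

Consider a Kronecker product of shape $\mathbf p\ne(1,\ldots,1)$. It increases neither the rank nor the TT-ranks. After dropping the modes with $p_n=1$, its image of $\Sigma$ thus lies in a set parametrized by at most $D\sum_{p_n>1}p_n$ entries of factor matrices or cores. The rank of its differential on the submanifold cannot exceed the dimension of this image. Therefore,

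$$\mathrm r_{\mathbf p}(E)\le2D\sum_n(p_n-1).\tag{8}$$

In particular, $\dim E<2^L$.

*Injectivity on $E$.* Let $F\subset E$. By Lemma 3 and Equation (8), Lemma 7 splits $\Lambda(F)$ into layers of at most $H$ points. Consider a layer in a mode $n\in W_j$, and its underlying lower set. If a point of that lower set lies in $[\mathbf z_t]$, the corresponding point of the layer lies in $[\mathbf p(t,j,t)]$, because mode $n$ is not compressed. Applying condition 1) of Lemma 6 to each layer gives

$$\sum_{t,j}\mathrm r_{\mathbf p(t,j,t)}(F)\ge\sum_{t,j}|\Lambda(F)\cap[\mathbf p(t,j,t)]|\ge\dim F.$$

By Lemma 5, $\mathbf A$ is injective on $E$ with probability 1.

*Selecting the solution.* In that event, $\mathcal X$ is an isolated solution of $\mathbf A\mathcal Y=\mathbf b$ within its submanifold. List the isolated solutions within each submanifold. A semialgebraic set has finitely many isolated points, so the list is finite. It depends only on $\mathbf A$ and $\mathbf b$. With probability 1, the last measurement takes distinct values on the listed tensors and identifies $\mathcal X$. This rule is semialgebraic, hence Borel. ∎

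*Remark:* Unequal dimensions are essential. Suppose that $I$ is fixed and that all generating matrices have $P$ rows. Equation (5) with $\lfloor\log_ID\rfloor$ sides of length $I$ then forces $P\ge I^{1-\alpha-o(1)}$. This base is unbounded in $I$, unlike the optimal one.

## 4. COMPUTING A TT AT THE OPTIMAL RATE

The rule in the proof of Theorem 2 requires solving polynomial systems. For the TT, this can be avoided by sharing generating matrices between block rows.

### 4.1. Computing the Cores

Take shapes $\mathbf z_1,\ldots,\mathbf z_Q$, independent generic matrices $\boldsymbol\Omega^{(t,n)}\in\mathbb R^{z_{tn}\times I}$, and consecutive windows $W_1,\ldots,W_J$ of any lengths. For $0<j<J$, let $\mathbf U_j$ and $\mathbf V_j$ be obtained by stacking, over $t=1,\ldots,Q$, the matrices

$$\bigotimes_{n\in W_1\cup\cdots\cup W_j}\boldsymbol\Omega^{(t,n)}\qquad\text{and}\qquad\bigotimes_{n\in W_{j+1}\cup\cdots\cup W_J}\boldsymbol\Omega^{(t,n)},$$

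respectively. Set $\mathbf U_0=\mathbf V_J=1$. We measure the third-order tensors

$$\mathcal C^{(j)}=(\mathbf U_{j-1}\otimes\mathbf I\otimes\mathbf V_j)\,\mathcal X\quad\text{for }j=1,\ldots,J,\tag{9}$$

where the identity acts on the modes in $W_j$. This is a BRKS linear system with at most $JQ^2$ block rows, of shapes $\mathbf p(t,j,u)$.

Let $\mathbf X_j$ be the unfolding with the first $j$ windows in its rows. The matrix $\mathbf Z_j=\mathbf U_j\mathbf X_j\mathbf V_j^{\mathrm T}$ needs no further measurements. Its $t$th block row is obtained by applying $\bigotimes_{n\in W_j}\boldsymbol\Omega^{(t,n)}$ to the second mode of the corresponding part of $\mathcal C^{(j)}$.

### 4.2. Algorithm

**Algorithm 1:** TT from the system in Equation (9).

1. For $j=1,\ldots,J-1$, form $\mathbf Z_j$ from $\mathcal C^{(j)}$ and compute its pseudoinverse $\mathbf Z_j^\dagger$.
2. With $\mathbf i_j$ the multi-index of window $W_j$, return the cores of

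$$x_{\mathbf i_1\cdots\mathbf i_J}=\mathbf C^{(1)}_{:\mathbf i_1:}\mathbf Z_1^\dagger\,\mathbf C^{(2)}_{:\mathbf i_2:}\mathbf Z_2^\dagger\cdots\mathbf Z_{J-1}^\dagger\,\mathbf C^{(J)}_{:\mathbf i_J:}.\tag{10}$$

The output has one core per window. Singular value decompositions split these into one core per mode. The number of arithmetic operations is polynomial in $N$ and the number of measurements.

### 4.3. Conditions for TT Retrieval

**Theorem 3.** *Algorithm 1 returns $\mathcal X$ if, for $j=1,\ldots,J-1$,*

1) *$\mathbf U_j$ is injective on the column space of $\mathbf X_j$;*

2) *$\mathbf V_j$ is injective on the row space of $\mathbf X_j$.*

*Proof:* The case $\mathcal X=0$ is trivial. Otherwise, let $\mathbf X_j=\mathbf F\mathbf G$ be a full-rank factorization. The conditions give $\mathbf Z_j^\dagger=(\mathbf G\mathbf V_j^{\mathrm T})^\dagger(\mathbf U_j\mathbf F)^\dagger$, and hence

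$$\mathbf X_j=\mathbf X_j\mathbf V_j^{\mathrm T}\mathbf Z_j^\dagger\,\mathbf U_j\mathbf X_j.$$

Multiply from the left by $\mathbf U_{j-1}\otimes\mathbf I$. The columns of $\mathbf U_{j-1}\mathbf X_{j-1}$ with a given $\mathbf i_j$ then form the matrix $\mathbf C^{(j)}_{:\mathbf i_j:}\mathbf Z_j^\dagger\mathbf U_j\mathbf X_j$. Using this for $j=1,\ldots,J-1$ gives Equation (10), since $\mathbf U_{J-1}\mathbf X_{J-1}$ is a reshaped version of $\mathcal C^{(J)}$. ∎

**Theorem 4.** *Algorithm 1 retrieves the tensors with TT-ranks at most $R$ from each of the following designs:*

1) *in the regime of Equation (4), a design with at most $M$ block rows and size $\exp((\rho_I(\alpha)+o(1))N)$;*

2) *for any $N,I,R$ and any $J$ windows, a design with at most $JR^2$ block rows and size at most $R^2\sum_jI^{|W_j|}$.*

*Proof:* The subspaces in Theorem 3 are fixed and have dimension at most $R$.

Design 1): Fix $\gamma<\alpha$ and $\varepsilon$. Take the shapes of Lemma 6 with $H=R$ and $J$ from Equation (7), and repeat each of them $\lfloor\log_2R\rfloor+1$ times. A lower set in a subset of the modes becomes a lower set in $[I]^N$ when padded with ones. Lemmas 3, 5 and 6 thus give both conditions of Theorem 3 with probability 1. The number of block rows is at most $JQ^2=R^{2\gamma+o(1)}$, which is eventually at most $M$. Their sizes were bounded after Equation (7). Now let $\gamma\to\alpha$ and $\varepsilon\to0$.

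Design 2): Take $Q=R$ shapes equal to $(1,\ldots,1)$. With probability 1, a generic rank-1 functional does not vanish on a given nonzero subspace. Each row therefore lowers the dimension of the kernel until it is zero. ∎

## 5. SYSTEMS WITH MANY BLOCK ROWS

The rate in Equation (1) tends to zero as $\alpha\to1$, and boxes of volume at most $D$ impose no condition once there are $D$ block rows. A polynomial number of measurements nevertheless requires many more block rows.

### 5.1. A Family With Many Parameters

Take sets of modes $\mathcal I_1,\mathcal I_2,\mathcal I_3$, each lying entirely before the next. Take a shape $\mathbf s$ that equals $I$ on $\mathcal I_2$, equals 1 outside the three sets, and satisfies $\prod_{\mathcal I_1}s_n=\prod_{\mathcal I_3}s_n=r\le R$. Number the multi-indices of $\mathcal I_1$ and $\mathcal I_3$ by $u,v\in[r]$. Define a tensor supported on $[\mathbf s]$ by

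$$x_{\mathbf i}=\Big(\prod_{n\in\mathcal I_2}\mathbf G_{n,i_n}\Big)_{uv},$$

where $\mathbf G_{n,1}=\mathbf I_r$, the other $r\times r$ matrices are free, and the product is taken in the order of the modes.

Its TT-ranks are at most $r$. If the matrices are diagonal, its rank is at most $r$. The parametrization is injective, since setting the other indices in $\mathcal I_2$ to 1 reveals $\mathbf G_{n,i_n}$. By Lemma 1, a design retrieving $\Sigma$ satisfies

$$d\,(I-1)|\mathcal I_2|\le\sum_m\prod_n\min(P_{mn},s_n),\tag{11}$$

with $d=r$ for the CPD and $d=r^2$ for the TT. By concavity of the logarithm, we also have

$$\sum_n(P_{mn}-1)\le(I-1)\log_IS_m.\tag{12}$$

We call mode $n$ *active* in block row $m$ if $P_{mn}>1$. The number $w_m$ of active modes is at most $\log_2S_m$.

### 5.2. Necessary Size for Retrieval

**Theorem 5.** *For all $N,M\ge1$ and $I,R\ge2$, and for both the CPD and the TT,*

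$$\log_2S^*\ge\min\left(\frac{ND\log_2I}{120M},\ \frac N{8\log_2R}\right).$$

*Proof:* Consider a design of size $S$ that retrieves $\Sigma$. Equation (5) with $\mathbf s=(I,1,\ldots,1)$ gives $S\ge I$. Put $w=\log_2S\ge1$ and $a=\lfloor\log_2R\rfloor$. We may assume that $8aw<N$, since otherwise the claim holds.

Split the modes into three consecutive parts of at least $N/4$ modes. Make the following choices independently. Let $\mathcal I_1$ and $\mathcal I_3$ be uniform subsets of size $a$ of the first and last part, with $s_n=2$ on them. Put each mode of the middle part in $\mathcal I_2$ with probability $\eta=1/((I-1)\log_IS)\le1$. Then $d\ge D/4$.

By Maclaurin's inequality, the factors from $\mathcal I_1$ in a term of Equation (11) have a product with mean at most $(1+4w/N)^a\le e^{1/2}$. The same holds for $\mathcal I_3$. By Equation (12), the product over $\mathcal I_2$ has mean at most $\prod_n(1+\eta(P_{mn}-1))\le e$. Taking expectations in Equation (11) gives

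$$\frac{ND}{16\log_IS}\le e^2M.$$

The claim follows from $16e^2<120$. ∎

For the TT, Theorem 5 and design 2) of Theorem 4, with $J=\lfloor M/R^2\rfloor$ nearly equal windows, give

$$I^{NR^2/(120M)}\le S^*\le M\,I^{\lceil2NR^2/M\rceil}\qquad\text{if }R^2\log_2R\,\log_2I\le M\le NR^2.$$

For $M=N$, the number of block rows in [1], design 2) is asymptotically optimal, including the leading constant.

**Theorem 6.** *Consider the TT with $M=N$ and a fixed $R$. There is a constant $C_R$ such that, for every sufficiently large fixed $I$,*

$$1-\frac{C_R\log^3I}{\sqrt I}\le\liminf_{N\to\infty}\frac{S^*}{NI^{R^2}}\le\limsup_{N\to\infty}\frac{S^*}{NI^{R^2}}\le1.$$

*Proof:* Upper bound: Use design 2) of Theorem 4 with $\lfloor N/R^2\rfloor$ windows. All have $R^2$ modes, except the last, which has fewer than $2R^2$. This gives $S^*\le NI^{R^2}+R^2I^{2R^2}$.

Lower bound: Let $I\ge R$. Take an optimal design and add block rows of size 1 until there are exactly $N$. For large $N$, its size satisfies $S\le S^*+N\le2NI^{R^2}$. Put $w_0=\lceil R^2\log_2I\rceil$. Since $w^2/2^w$ decreases for $w\ge3$, we have $w_m^2\le w_0^2(1+2^{w_m-w_0})$. Hence $\sum_mw_m^2\le3Nw_0^2$.

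Join two modes by an edge if they are active in a common block row. The degrees in this graph sum to at most $3Nw_0^2$. Discard the modes of degree at least $3w_0^2\sqrt I$, of which there are at most $N/\sqrt I$. Also discard the first and last $\lceil\sqrt N\rceil$ modes. The remaining graph has a proper coloring with $\chi=\lceil3w_0^2\sqrt I\rceil$ colors.

Apply Equation (11) with $\mathcal I_2$ a color class and $r=R$. For $\mathcal I_1$ and $\mathcal I_3$, take single modes, chosen uniformly and independently among the first and last $\lceil\sqrt N\rceil$ modes. For each block row, the product of these two factors has mean at most $(1+Rw_m/\sqrt N)^2$. This is $1+o(1)$ uniformly in $m$, because $w_m=O(\log N)$. Each block row has at most one active mode in $\mathcal I_2$, so

$$\prod_{n\in\mathcal I_2}P_{mn}=1+\sum_{n\in\mathcal I_2}(P_{mn}-1).$$

Summing over the color classes and using Equation (12) gives

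$$R^2(I-1)\left(1-I^{-1/2}-o(1)\right)N\le\chi N+(I-1)\sum_m\log_IS_m.$$

The mean of $\log_IS_m$ is thus at least $R^2-\delta-o(1)$, where

$$\delta=\frac{R^2}{\sqrt I}+\frac{\chi}{I-1}=O_R\!\left(\frac{\log^2I}{\sqrt I}\right).$$

By the inequality of arithmetic and geometric means, $S^*+N\ge NI^{R^2-\delta-o(1)}$. The claim follows from $I^{-\delta}\ge1-\delta\log I$. ∎

## 6. CONCLUSION AND FURTHER WORK

We have determined how far a BRKS linear system can reduce the CoD when the solution is not assumed to be generic. In the regime of Equation (4), the optimal number of measurements grows at the rate $\rho_I(\alpha)$ per mode. The formula is the same for the CPD and the TT, with the number of block rows measured against $R$ and $R^2$, respectively. The rate is attained by power-law dimensions, and for the TT by an algebraic algorithm. For the TT with $N$ block rows and fixed rank, the cost per block row is asymptotic to $I^{R^2}$ as first $N$ and then $I$ grows.

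All results concern exact data, and we make no claim about the conditioning of the designs. It remains open whether the same rate allows stable retrieval from noisy measurements, and whether it can be attained for the CPD in time polynomial in the number of measurements.
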